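\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\adj}{\operatorname{adj}}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Estimating Laplacian Eigenvectors in Multi-robot Systems\\ with Logarithmic Working Memory}
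\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient laws for connectivity and biconnectivity maintenance need an eigenvector of the Laplacian matrix. Zareh, Sabattini and Secchi proved that a decentralized flow with $n$ real states per robot converges to a multiple of such an eigenvector, if the spectrum is simple and the eigenvalue is known exactly. They left the rate open. We consider $n$ labelled robots that exchange constant-size messages in synchronous rounds, over a fixed connected undirected graph with weights in $(0,1]$. Given an eigenvalue to within $\eps/(100\sqrt n)$, a randomized protocol finds a normalized eigenvector with residual at most $\eps$ in $O(n\log(n/\eps))$ expected rounds. Every robot outputs the whole vector and keeps its own entry. Apart from a constant-size buffer per link, a robot uses $O(\log(n/\eps))$ bits of working memory. Neither bound depends on eigenvalue gaps or multiplicities, and for $\eps\le n^{-10}$ both are worst-case optimal up to constant factors. With the same memory and a polylogarithmic factor more rounds, the $k$-th eigenpair is found with high probability, for any $k$ and with no eigenvalue given.
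\end{abstract}

\section{Introduction}
A team of robots can protect its communication network by moving along the gradient of a Laplacian eigenvalue. The second eigenvalue is used for connectivity \cite{yang}, and the third eigenvalue of a perturbed Laplacian is used for biconnectivity \cite{zss}. In both cases the gradient is a function of an eigenvector, which the robots have to find by talking to their neighbors. On small platforms, the time and the memory that this takes limit the size of the team.

The main theorem of Zareh, Sabattini and Secchi \cite[Theorem 1]{zss} gives an estimator for an arbitrary eigenvector. Each robot stores and transmits a vector in $\R^n$. If all eigenvalues are simple and the chosen one is known exactly, these vectors converge to a common multiple of the eigenvector. The convergence rate is left as an open problem. The estimator is a consensus flow with projections, of the kind studied for linear equations in \cite{shi}, and it can be very slow (Example~\ref{ex:path}).

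Other decentralized estimators fall into two groups. The first contains power and orthogonal iterations \cite{yang,kempe,maus}, iterations for a prescribed eigenvalue \cite{emirov}, and wave methods \cite{sahai,franceschelli}. Several of them need few registers, but their time bounds are polynomial in the inverse of an eigenvalue gap or of the accuracy. For example, Maus and de Vos \cite{maus} approximate a constant number of the lowest normalized eigenvalues in $O(\log^2 n\cdot\mathrm{poly}(1/\eps))$ rounds. The second group contains finite-time identification methods \cite{kibangou,gusrialdi}. They work with exact real numbers, and a robot records at least order $n$ of them. Solvers for linear equations with finite data rates \cite{lei} also keep a full vector at each node, and fast distributed Laplacian solvers \cite{forster} do not cover the indefinite matrix obtained by subtracting an eigenvalue.

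The closest results come from sequential linear algebra. Kelner \cite{kelner} observed that Dixon's $p$-adic lifting \cite{dixon} needs only matrix-vector products once the matrix is perturbed to be congruent to the identity. He thereby solves a polynomially conditioned system with $m$ nonzero entries in $\widetilde O(mn)$ bit operations. His lifting can be run directly in a network, within the time bound that we obtain. However, each robot then stores order $n\log(n/\eps)$ bits in order to reconstruct a rational number. Liu, Nguyen and Yang \cite{lny} solve linear systems in $O(n\log n)$ bits of total space, but with $\widetilde O(mn^2)$ bit operations.

We show that, in a synchronous network, a robot does not need a large memory for the estimation to be fast. Write $b=\lceil\log_2(n/\eps)\rceil$. Given an approximate eigenvalue, a randomized protocol finds an eigenvector with residual $\eps$ in $O(nb)$ expected rounds, with $O(1)$-bit messages and $O(b)$ bits of working memory per robot (Theorem~\ref{th:main}). Thus the $n$ real states of \cite{zss} become a constant number of short registers, the simplicity assumption disappears, and the rate is the same for all connected graphs. The eigenvalue can be computed within the same memory (Theorem~\ref{th:index}). For $\eps\le n^{-10}$, neither bound of Theorem~\ref{th:main} can be improved by more than a constant factor in the worst case (Theorem~\ref{th:lower}). We know of no earlier estimator that has both logarithmic memory and a near-linear, gap-independent running time.

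We take the congruence to the identity from \cite{kelner}. From \cite{lny} we take the idea of clearing the denominator and keeping only leading digits. The new step is a rational reconstruction in which no long number is ever stored. An integer with $O(nb)$ bits is represented by a vector with one short entry per coordinate, and the binary gcd algorithm of Brent and Kung \cite{brentkung} is run directly on these vectors.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} describes the model and the two estimation problems. Section~\ref{sec:main} contains the protocols, their analysis and the lower bounds. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries}\label{sec:prelim}
The network is a connected undirected graph $\G$ on the robots $1,\dots,n$, with $n\ge2$. A link $\{i,j\}$ has a weight $a_{ij}=a_{ji}\in(0,1]$, and $a_{ij}=0$ for all other pairs. With $A=[a_{ij}]$, the Laplacian is $\L=\diag(A\ones)-A$. Comparison with the complete graph shows that its eigenvalues satisfy
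$$0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le n .$$
For an eigenvalue $\lambda$, let $\gap(\lambda)$ be its distance to the nearest different eigenvalue. The Euclidean and maximum norms, and the matrix norms they induce, are written $\|\cdot\|$ and $\|\cdot\|_\infty$.

The \emph{denominator} of a list of rational numbers is the least positive integer whose products with all of them are integers. For an integer vector $r$, the vector $\bar r$ with entries in $\{0,1\}$ is its residue modulo $2$. The corank of a square matrix is the dimension of its kernel.

We need one result on expanders, due to Margulis and to Gabber and Galil \cite[Theorem 8.2]{hlw}. Join $(x,y)\in(\Z/K\Z)^2$ to the eight points $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. For every $K$, the transition matrix of the random walk on this multigraph has norm at most $5\sqrt2/8$ on the vectors orthogonal to $\ones$.

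\section{Problem Statement}\label{sec:problem}
Fix an accuracy $\eps\le1/2$, which we take to be a power of two, and let
$$b=\lceil\log_2(n/\eps)\rceil .$$
A continuous-time flow can be accelerated at will by raising its gain. We therefore measure time in communication rounds of bounded capacity.

\begin{assumption}\label{as:model}
The graph does not change during the estimation. Each robot knows its label, $n$ and $\eps$, and can toss coins. It has read-only access to the binary expansions of the weights of its links. Rounds are synchronous, and in each round a link carries $c_0$ bits in each direction without error, where $c_0$ is an absolute constant. Each end of a link, called a \emph{port}, has a buffer of constant size. All other storage of a robot, including scratch space, is its \emph{working memory}. The output of a robot is write-only, and local computing time is not counted.
\end{assumption}

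\begin{definition}
A vector $z\in\R^n$ is an \emph{$\eps$-eigenvector} for an eigenvalue $\lambda$ if $\big|\|z\|-1\big|\le\eps$ and $\|\L z-\lambda z\|\le\eps$.
\end{definition}

The component of such a vector orthogonal to the eigenspace of $\lambda$ has norm at most $\eps/\gap(\lambda)$. Hence some unit eigenvector $v$ for $\lambda$ satisfies
\begin{equation}\label{eq:forward}
\|z-v\|\le\eps+2\eps/\gap(\lambda).
\end{equation}

\begin{definition}
A protocol \emph{delivers} $z$ if every robot outputs all the pairs $(j,z_j)$, and robot $i$ ends with $z_i$ written in its working memory.
\end{definition}

So, as in \cite{zss}, all robots obtain the same complete vector. They are not required to store it. We study two problems.

\begin{problem}\label{pr:one}
Given an approximation of an eigenvalue $\lambda$ of $\L$, deliver an $\eps$-eigenvector for $\lambda$.
\end{problem}

\begin{problem}\label{pr:two}
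Given only an index $k$, approximate $\lambda_k$ to within $\eps$ and deliver an $\eps$-eigenvector for it.
\end{problem}

\section{Main Contribution}\label{sec:main}
One step of inverse iteration reduces Problem~\ref{pr:one} to an integer linear system. Its exact solution has a denominator $q$ with $O(nb)$ bits, far more than a robot can hold. We proceed as follows.
\begin{enumerate}[a)]
\item The robots find a state of the network that generates the binary digits of $q$ one at a time.
\item They feed these digits back into the system. Each robot then sees the digits of its own numerator and keeps the leading ones.
\item For Problem~\ref{pr:two}, they perturb the system so that $q$ becomes its determinant. Determinants are then used to count eigenvalues.
\end{enumerate}

A \emph{word} is a signed fixed-point number with $O(b)$ bits. Vectors are distributed: each coordinate is owned by one robot, and each robot owns $O(1)$ coordinates. An integer vector is \emph{short} if its entries are words. All implied constants are independent of $\G$, $n$ and $\eps$.

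\subsection{Communication primitives}
Robot $1$ is the \emph{leader}. By flooding, the robots build a breadth-first tree rooted at the leader in $O(n)$ rounds. Robot $i$ stores its depth $\nu_i$, and flags at the ports mark its parent and its children.

A \emph{step} is an idealized round at the start of which the leader may also announce $O(1)$ bits to all robots at once. Part (i) of the next lemma is the retiming argument of Leiserson and Saxe \cite{leiserson}, and part (iii) uses the ordering of Sekanina \cite{sekanina}.

\begin{lemma}\label{lem:comm}
The following can be done with $O(b)$ additional bits of working memory.
\begin{enumerate}[(i)]
\item A protocol of $t$ steps can be run in $2t+O(n)$ rounds.
\item The leader can learn the sum of one word per robot in $O(nb)$ steps.
\item There is a cyclic order of the robots, called the \emph{ring}, in which all robots can pass $O(1)$ bits to their successors simultaneously in $O(1)$ steps.
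\end{enumerate}
\end{lemma}
\begin{proof}
(i) Robot $i$ performs step $s$ in round $2s+\nu_i$ and attaches the announcement of that step to its messages. Its parent performed step $s$ one round earlier, so the announcement is available. The depths of neighbors differ by at most one, so each neighbor performed step $s-1$ between one and three rounds earlier. It is enough that each port keeps its last three messages, tagged with the parity of their step.

(ii) Partial sums are sent up the tree, one level at a time and one bit per step. A parent adds the bits that arrive, with their place values, to a single accumulator.

(iii) Each robot orders its tree ports cyclically, and a bit that enters by one of them leaves by the next. This defines a closed tour that uses every tree link once in each direction. We seat each robot at one of its visits. A robot of even positive depth is seated at the visit that arrives from its parent, a robot of odd depth at the visit that leaves for its parent, and the leader at any visit.

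Pair each visit at odd depth with the next visit. These pairs partition the tour. If the move within a pair goes up, its first visit is a seat, and otherwise its second visit is a seat. Hence consecutive seats are at most three moves apart. The segments between them use distinct directed links.
\end{proof}

From now on we count steps, and we apply (i) once to the complete protocol.

\subsection{Eigenvector estimation}
\begin{definition}
A square integer matrix $M$ is \emph{admissible with cost $\tau\ge1$} if its entries are words, $M\equiv I\pmod 2$, and the robots can compute $Mx$ for any distributed $0/1$ vector $x$ in $\tau$ steps, with $O(b)$ bits of working memory.
\end{definition}

An admissible matrix has odd determinant, so it is invertible. Its \emph{halving map} is
$$H_M(r)=(r-M\bar r)/2 .$$
This is one binary lifting step in the sense of \cite{dixon,kelner}. It maps integer vectors to integer vectors, takes $\tau$ steps, and satisfies
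\begin{align}
M^{-1}r&=\bar r+2M^{-1}H_M(r),\label{eq:halve}\\
\|H_M(r)\|_\infty&\le(\|r\|_\infty+\|M\|_\infty)/2.\label{eq:size}
\end{align}

Let $\Gamma$ be the diagonal matrix whose entry is $2^{\nu_i+1}$ at every coordinate owned by robot $i$. It is never stored. We only need that it is an integer matrix and is invertible modulo every odd prime. The next lemma is the core of the paper.

\begin{lemma}\label{lem:gcd}
Let $M$ be admissible with cost $\tau$, let $c^1,\dots,c^J$ and $h^1,\dots,h^J$ be short vectors with $J\le8$, and let $q$ be the denominator of the numbers
\begin{equation}\label{eq:forms}
(c^j)^T\Gamma M^{-1}h^j,\qquad j=1,\dots,J.
\end{equation}
After $O(\tau nb)$ steps of preparation, the leader can produce the binary digits of $q$, least significant first, in $O(\tau)$ steps per digit. It can restart this sequence at any time. The working memory is $O(b)$ bits per robot.
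\end{lemma}
\begin{proof}
\emph{Representing long integers.} Give robot $i$ one more coordinate $s_i$, and define a matrix $W$ by
$$W(y^1,\dots,y^J,s)=(My^1,\dots,My^J,\rho),$$
$$\rho_i=s_i-2\sum_{i'\text{ child of }i}s_{i'}-2\sum_{j=1}^J\ \sum_{l\text{ owned by }i}c^j_ly^j_l .$$
It is admissible with cost $O(\tau)$. Write $H=H_W$. Let $o$ be the index of the coordinate $s_1$, let $e_o$ be the corresponding unit vector, and put
$$\phi(r)=e_o^TW^{-1}r .$$
Since $We_o=e_o$, we have $\phi(e_o)=1$. Summing over the tree gives
$$\sum_i2^{\nu_i}\rho_i=s_1-\sum_j(c^j)^T\Gamma y^j .$$
Therefore, if $g^j$ has $h^j$ in its $j$-th block and zeros elsewhere, then $\phi(g^j)$ is the $j$-th number in \eqref{eq:forms}.

Let $\Delta=|\det W|$ and $\Phi=\Delta\phi$. The map $\Phi$ is linear and takes integer values on integer vectors. As $\Delta$ is odd, \eqref{eq:halve} gives
\begin{equation}\label{eq:parity}
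\begin{gathered}
\Phi(r)\equiv r_o\pmod 2,\\
\Phi(H(r))=\Phi(r)/2\quad\text{if $r_o$ is even.}
\end{gathered}
\end{equation}
So the robots can add, subtract and halve the integers $\Phi(r)$ by acting on the vectors $r$, and the leader can read their parities. By Cramer's rule and Hadamard's inequality, there is an integer $T=O(nb)$, known in advance, with $\Delta<2^T$ and $|\Phi(g^j)|<2^T$ for all $j$.

\emph{Computing the gcd.} Set $f=e_o$. For $j=1,\dots,J$ in turn, set $g=g^j$ and $\alpha=\beta=T$, and repeat the following two instructions $2T+1$ times.
\begin{enumerate}[1)]
\item If $g_o$ is even, do nothing. Otherwise, first exchange $(f,\alpha)$ with $(g,\beta)$ if $\alpha>\beta$. Then set $g\leftarrow H(g+f)$. If the new $g_o$ is odd, set $g\leftarrow g-f$.
\item Set $g\leftarrow H(g)$ and $\beta\leftarrow\beta-1$.
\end{enumerate}
The leader holds $\alpha$, $\beta$ and $g_o$, and announces its decisions. Each repetition takes $O(\tau)$ steps.

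We claim that $\Phi(f)$ stays odd, that $\gcd(\Phi(f),\Phi(g))$ does not change, and that
$$|\Phi(f)|\le2^\alpha,\qquad|\Phi(g)|\le2^\beta .$$
When instruction 1) acts, both integers are odd, and $\alpha\le\beta$ after the possible exchange. By \eqref{eq:parity}, it replaces $\Phi(g)$ by the even one of the two numbers $(\Phi(g)\pm\Phi(f))/2$, which has absolute value at most $2^\beta$. Instruction 2) always halves an even number. Since $\Phi(f)$ is odd, neither instruction changes the gcd. This proves the claim.

After the last repetition $\alpha+\beta=-1$. As $\Phi(f)\ne0$, we have $\alpha\ge0$, so $\beta<0$ and $\Phi(g)=0$. Thus $|\Phi(f)|$ is the gcd. It divides $\Delta$, so the bound $2^T$ is valid for the next $j$. At the end,
$$|\Phi(f)|=\gcd\big(\Delta,\Phi(g^1),\dots,\Phi(g^J)\big)=\Delta/q .$$
Hence $\phi(f)=1/\tilde q$ with $\tilde q=\pm q$.

The vectors stay short. Suppose that $\|f\|_\infty,\|g\|_\infty\le X$ before a repetition. By \eqref{eq:size}, $\|g\|_\infty\le2X+\|W\|_\infty/2$ after instruction 1), and $\|g\|_\infty\le X+\|W\|_\infty$ after instruction 2). The growth is additive, so all entries are $2^{O(b)}$ throughout the $O(nb)$ repetitions.

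\emph{Producing the digits.} Starting from $u^0=e_o$, let
\begin{equation}\label{eq:digits}
\theta_t=u^t_o\bmod2,\qquad u^{t+1}=H(u^t-\theta_tf).
\end{equation}
We show by induction that $\phi(u^t)=\lfloor\tilde q/2^t\rfloor/\tilde q$. This holds for $t=0$. If it holds for $t$, then $\theta_t$ is the parity of $\lfloor\tilde q/2^t\rfloor$, by \eqref{eq:parity} and because $\Delta/\tilde q$ is odd. Then
$$\phi(u^{t+1})=\frac{\lfloor\tilde q/2^t\rfloor-\theta_t}{2\tilde q}=\frac{\lfloor\tilde q/2^{t+1}\rfloor}{\tilde q}.$$
So the $\theta_t$ are the two's complement digits of $\tilde q$. Since $q<2^T$, we have $\theta_T=1$ exactly when $\tilde q<0$. The robots run \eqref{eq:digits} once and replace $f$ by $-f$ in that case. From then on \eqref{eq:digits} produces the digits of $q$. By \eqref{eq:size}, $\|u^t\|_\infty\le\|f\|_\infty+\|W\|_\infty$ for all $t$.
\end{proof}

In particular, in $O(\tau nb)$ steps the leader can learn the length of $q$ and its $O(b)$ leading digits. We now use the digits of $q$ to solve a linear system.

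\begin{lemma}\label{lem:solve}
Let $M$ be admissible with cost $\tau$, let $h$ be short, and let $\ell=O(b)$ be a given positive integer with $\|M^{-1}h\|_\infty\le2^\ell$. In $O(\tau nb)$ steps and with $O(b)$ bits of working memory, the robots compute a vector $\hat y$ of words such that, with probability at least $1/2$,
$$\|\hat y-M^{-1}h\|_\infty\le2^{-\ell}.$$
\end{lemma}
\begin{proof}
Take $T=O(nb)$ with $|\det M|<2^T$, and let $K$ be the least power of two with $K\ge4T$. Draw $c^1,c^2$ with independent entries, uniform in $\{0,\dots,K-1\}$. Apply Lemma~\ref{lem:gcd} with $J=2$ and $h^1=h^2=h$.

Let $q^*$ be the denominator of $M^{-1}h$ and let $Y=q^*M^{-1}h$. Then $q$ divides $q^*$, and $q^*$ divides $\det M$. A prime $p$ dividing $q^*$ is odd, and $Y\not\equiv0\pmod p$ by minimality of $q^*$. So $p$ divides $(c^j)^T\Gamma Y$ with probability at most $1/p+1/K$. If no such prime divides both of these integers, then $q=q^*$. There are at most $T$ such primes, and so
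$$\Pr[q\ne q^*]\le\sum_{p\mid q^*}\Big(\frac1p+\frac1K\Big)^2\le\frac{\pi^2}8-1+\frac TK<\frac12 .$$

Next the leader announces the digits $\theta_t$ of $q$ as it produces them. Starting from $r^0=0$, the robots compute
$$x^t=(r^t+\theta_th)\bmod2,\qquad r^{t+1}=H_M(r^t+\theta_th).$$
By \eqref{eq:size}, $\|r^t\|_\infty\le\|h\|_\infty+\|M\|_\infty$. By induction,
$$(q\bmod2^t)\,h=M\sum_{s<t}2^sx^s+2^tr^t .$$
Suppose that $q=q^*$. Then $MY=qh$, and $M$ is invertible modulo $2^t$, so $Y\equiv\sum_{s<t}2^sx^s\pmod{2^t}$. Thus the owner of coordinate $l$ sees the two's complement digits of $Y_l$ one after another.

Let $2^{m-1}\le q<2^m$ and $\ell'=2\ell+3$. The leader announces $m$ and the $\ell'$ leading digits of $q$ before this run. Since $|Y_l|<2^{m+\ell}$, the owner keeps only the digits in positions $\max\{0,m-\ell'\},\dots,m+\ell$. It then knows $Y_l/2^m$ and $q/2^m$ to within $2^{-\ell'}$, and its value for the latter is at least $1/2$. The quotient differs from $Y_l/q$ by at most $2(1+2^\ell)2^{-\ell'}\le2^{-\ell-1}$. Rounding it to a word gives $\hat y_l$.

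The bounds on time and memory hold whether or not $q=q^*$.
\end{proof}

It remains to turn $\L$ into an admissible matrix. Let $R=2^{O(b)}$ be a power of two and let $|\sigma|\le2^{O(b)}$. Truncate each $Ra_{ij}$ to an even integer, and let $\tilde\L$ be the Laplacian with these weights. Truncate $R\sigma$ to an even integer $\tilde\sigma$, which the leader announces. Put $S=\tilde\L-\tilde\sigma I$. Since $R\L-\tilde\L$ is a Laplacian with weights in $[0,2]$,
\begin{equation}\label{eq:round}
\|S-R(\L-\sigma I)\|\le2n+2\le3n .
\end{equation}
For an odd positive integer $\kappa\le2^{O(b)}$, define
\begin{equation}\label{eq:M0}
M_0=\begin{bmatrix}\kappa I&-S\\S&\kappa I\end{bmatrix},
\end{equation}
where robot $i$ owns the $i$-th coordinate of each block. This matrix is admissible with cost $O(1)$. Indeed, each robot sends its two bits to its neighbors. It then goes through its ports, reads each weight, and updates two accumulators.

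We can now solve Problem~\ref{pr:one}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:model} hold, and let $\lambda$ be an eigenvalue of $\L$ of any multiplicity. Suppose that the leader is given a number $\sigma$ with $|\sigma-\lambda|\le\eps/(100\sqrt n)$. There is a randomized protocol that delivers an $\eps$-eigenvector for $\lambda$ in
$$O\big(n\log(n/\eps)\big)$$
expected rounds, with $O(\log(n/\eps))$ bits of working memory per robot. Its output is always correct.
\end{theorem}
\begin{proof}
Let $R$ be the least power of two with $R\ge50n^{3/2}/\eps$, and let $\kappa=4n+1$. Then $R|\sigma-\lambda|\le n$, so \eqref{eq:round} gives
\begin{equation}\label{eq:close}
\|S-R(\L-\lambda I)\|\le4n .
\end{equation}
In particular $\|S\|\le2Rn$. By Weyl's inequality, $S$ has a unit eigenvector $v$ whose eigenvalue lies in $[-\kappa,\kappa]$.

The protocol repeats the following trial. Robot $i$ draws a uniform sign $h_i$. The robots apply Lemma~\ref{lem:solve} to $M_0$ and the right-hand side $(\kappa h,0)$. The exact solution is $(y,-Sy/\kappa)$, where
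$$y=\kappa^2(\kappa^2I+S^2)^{-1}h .$$
The spectral theorem gives $\|y\|\le\sqrt n$ and $\|Sy\|\le\kappa\sqrt n/2$, so $\ell$ can be any large constant multiple of $b$. Let $\hat y$ be the computed first block. If $\|\hat y\|<1/8$, the trial is rejected. Otherwise the robots round $\hat y/\|\hat y\|$ to a vector $z$ of words. They accept $z$ if
\begin{equation}\label{eq:test}
\big|\|z\|^2-1\big|\le\eps\quad\text{and}\quad\|Sz\|^2\le(R\eps/2)^2 .
\end{equation}
The product $Sz$ is computed exactly, one binary place at a time, and the squared norms are computed by Lemma~\ref{lem:comm}(ii). A trial takes $O(nb)$ steps.

An accepted vector is correct. Indeed $\big|\|z\|-1\big|\le\eps$, and by \eqref{eq:close},
$$\|(\L-\lambda I)z\|\le\eps/2+8n/R\le\eps .$$

We next bound the probability of acceptance. We have $\mathbb E(v^Th)^2=1$ and $\mathbb E(v^Th)^4\le3$. By the Paley--Zygmund inequality, $|v^Th|\ge1/2$ with probability at least $3/16$. In that case $\|y\|\ge|v^Ty|\ge1/4$, and
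$$\|Sy\|/\|y\|\le2\kappa\sqrt n\le9n^{3/2}\le R\eps/5 .$$
Given such an $h$, Lemma~\ref{lem:solve} succeeds with probability at least $1/2$. If $\ell$ and the rounding precision are large enough multiples of $b$, then $\|\hat y\|\ge1/8$ and
$$\big\|z-y/\|y\|\big\|\le\eps/(20n).$$
This gives the first condition in \eqref{eq:test}, and also $\|Sz\|\le R\eps/5+R\eps/10$. So each trial is accepted with probability at least $3/32$, and the expected number of trials is less than $11$.

Finally, the pairs $(i,z_i)$ are shifted $n$ times around the ring, and each robot outputs the pairs that pass through it. This takes $O(nb)$ steps. Lemma~\ref{lem:comm}(i) converts steps into rounds.
\end{proof}

\begin{remark}
The trials are independent, so $O(nb\log(2/\delta))$ rounds suffice with probability $1-\delta$. If the distance to an exact eigenvector is required, \eqref{eq:forward} shows that the gap enters the time and the memory only through its logarithm.
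\end{remark}

\subsection{Eigenvalue estimation}
We now remove the need for $\sigma$. Reading a determinant from the denominator of a random solution is a known method \cite{egv}. It works when the matrix has corank at most one modulo every prime, which can fail badly for a sparse matrix. We enforce this property by adding a random band matrix along the ring. The role of logarithmic band width for cokernels is known from M\'esz\'aros \cite{meszaros}, and our treatment of large primes resembles the watch list of Nguyen and Wood \cite{nguyenwood}.

A robot has no room for $\log n$ independent words, so it regenerates its band entries from a short seed. The construction uses the bias reduction by expander walks of Rozenman and Wigderson, described in \cite{tashma}.

\begin{lemma}\label{lem:seed}
Let $K$ be a power of two and let $1\le w\le\log_2K$. There is a random vector $\omega\in\Z^w$ with entries in $[0,24K\log_2K]$, each computable in $O(\log K)$ space from a common seed of $O(\log K)$ fair bits, such that
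$$\Pr[\omega^Tx=a]\le(1+1/K)/p$$
for every prime $p\le K$, every nonzero $x\in\F_p^w$ and every $a\in\F_p$.
\end{lemma}
\begin{proof}
To a point $(t,t')\in\{0,\dots,K-1\}^2$ assign the vector $t\xi$, where $\xi\in\{0,1\}^w$ lists the $w$ lowest digits of $t'$. Let $Q$ be the $24$-th power of the transition matrix in Section~\ref{sec:prelim}. Then $Q=Q_0+Q_1$, where $Q_0$ is the orthogonal projector onto the constant vectors and $\|Q_1\|\le(5\sqrt2/8)^{24}<1/16$. Put $m=12\log_2K$. Take a walk with $2m$ points, with uniform start and transition matrix $Q$, and let $\omega$ be the sum of the vectors assigned to its points. The claims on the entries, the seed and the space follow.

Fix a nonzero $x$ and let $\chi(t,t')=\exp(2\pi\mathrm i\,t\,\xi^Tx/p)$. At a uniform point, $\xi^Tx\ne0$ in $\F_p$ with probability at least $1/2$. In that case complete periods in $t$ cancel, and the mean over $t$ has modulus at most $(K\bmod p)/K\le1/2$. Hence $|\mathbb E\chi|\le3/4$. With $\Pi=\diag(\chi)$,
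$$\|Q\Pi Q\|\le\|Q_0\Pi Q_0\|+2\|Q_1\|\le7/8 .$$
If $u$ is the constant unit vector, then
$$\big|\mathbb E\,e^{2\pi\mathrm i\,\omega^Tx/p}\big|=|u^T(Q\Pi Q\Pi)^mu|\le(7/8)^m\le K^{-2}.$$
The same bound holds for all nonzero multiples of $x$. Fourier inversion on $\F_p$ gives $\Pr[\omega^Tx=a]\le1/p+K^{-2}$, and $p\le K$.
\end{proof}

Let $N=2n$, and number the coordinates of \eqref{eq:M0} cyclically along the ring, with the two coordinates of each robot adjacent. Put
$$w=\min\{N,\lceil\log_3(33N^2)\rceil\}.$$
Define a random $N\times N$ matrix $B$ with independent rows. Row $i$ has a copy of $\omega$ in the columns $i,i-1,\dots,i-w+1$ modulo $N$, and zeros elsewhere. An independent uniform number $d_i\in\{0,\dots,K-1\}$ is then added to its diagonal entry.

\begin{lemma}\label{lem:det}
Let $M_0\equiv I\pmod2$ be an $N\times N$ integer matrix, let $T\ge N$, and let $K\ge66NT$ be a power of two. Suppose that $|\det(M_0+2B')|\le2^T$ for every matrix $B'$ with entries in $[0,K^2]$. Put $M=M_0+2B$, and draw $c^1,h^1,\dots,c^8,h^8$ with independent entries, uniform in $\{0,\dots,K-1\}$. Then the denominator $q$ of the numbers \eqref{eq:forms} divides $\det M$, and $q=|\det M|$ with probability at least $1/2$.
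\end{lemma}
\begin{proof}
The condition on $K$ implies that $w\le\log_2K$ and that the entries of $B$ lie in $[0,K^2]$. Divisibility follows from Cramer's rule. Call a prime \emph{bad} if $M$ has corank at least two modulo that prime. The prime $2$ is never bad.

\emph{Odd primes $p\le K$.} For a nonzero $x\in\F_p^N$, let $\mathcal R(x)$ be the set of rows whose band meets the support of $x$. By Lemma~\ref{lem:seed} and the independence of the rows,
$$\Pr[Mx=0]\le(1+1/K)^Np^{-|\mathcal R(x)|}\le e^{1/10}p^{-|\mathcal R(x)|}.$$
The vectors with $|\mathcal R(x)|=N$ contribute at most $1$ to $\sum_xp^{-|\mathcal R(x)|}$. If $w=N$, there are no others.

Any other set $\mathcal R=\mathcal R(x)$ consists of $r\ge1$ maximal cyclic intervals, and there are at most $N^{2r}$ such sets. The vector $x$ vanishes outside $\mathcal R$ and on the last $w-1$ positions of each interval. So at most $p^{|\mathcal R|-r(w-1)}$ vectors give the set $\mathcal R$. These vectors contribute in total at most
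$$\sum_{r\ge1}(N^23^{1-w})^r\le\sum_{r\ge1}11^{-r}=1/10 .$$
The expected number of nonzero kernel vectors is therefore at most $1.1e^{1/10}<5/4$. By Markov's inequality, $p$ is bad with probability at most $\frac54(p^2-1)^{-1}$. The sum of $(j^2-1)^{-1}$ over odd $j\ge3$ is $1/4$. So some prime $p\le K$ is bad with probability at most $5/16$.

\emph{Primes $p>K$.} Fix the copies of $\omega$ and reveal $d_1,\dots,d_N$ in order. Let $\gamma_j(p)$ be the corank of $M$ over the field $\F_p(d_{j+1},\dots,d_N)$, where the unrevealed numbers are treated as indeterminates. The determinant contains the monomial $2^Nd_1\cdots d_N$, so $\gamma_0(p)=0$. Revealing $d_j$ changes one entry, so $\gamma_j(p)\le\gamma_{j-1}(p)+1$. Hence a bad prime has $\gamma_{j-1}(p)=1$ and $\gamma_j(p)=2$ for some $j$.

Fix $j$ and $d_1,\dots,d_{j-1}$. Every prime with $\gamma_{j-1}(p)=1$ divides the value of $\det M$ at $d_j=\dots=d_N=0$. This value is odd and has modulus at most $2^T$, so there are at most $T$ such primes. For each of them choose a nonzero minor of order $N-1$. It is affine in $d_j$, so it vanishes for at most one residue of $d_j$ modulo $p$. As $p>K$, this residue has probability at most $1/K$. So some prime $p>K$ is bad with probability at most $NT/K$.

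\emph{The denominator.} Suppose that no prime is bad. Then $\Gamma\adj(M)$ is nonzero modulo every odd prime $p$. Revealing first $h^j$ and then $c^j$, we see that $p$ divides $(c^j)^T\Gamma\adj(M)h^j$ with probability at most $2/p+2/K$. We have $q=|\det M|$ unless some prime factor of $\det M$ divides all eight of these integers. This has probability at most
$$\sum_{p\mid\det M}\Big(\Big(\frac2p\Big)^8+\frac{16}K\Big)\le\frac1{16}+\frac{16T}K .$$
The three failure probabilities add up to at most $3/8+(N+16)T/K\le1/2$, because $N\ge4$.
\end{proof}

The determinants give access to the function
$$U(\sigma,\eta)=\sum_{j=1}^n\ln\big((\lambda_j-\sigma)^2+\eta^2\big).$$

\begin{lemma}\label{lem:U}
Let $\ell$ be an integer with $b\le\ell=O(b)$, and let the leader hold words $\sigma,\eta$ with $|\sigma|\le2^\ell$ and $2^{-\ell}\le\eta\le2^\ell$. With probability at least $1-2^{-\ell}$, the leader finds $U(\sigma,\eta)$ to within $2^{-\ell}$. This takes $O(nb^2\log n)$ steps and $O(b)$ bits of working memory per robot.
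\end{lemma}
\begin{proof}
Take $K=2^{10\ell}$ and $R=K^3$. Form \eqref{eq:M0} with an odd $\kappa$ such that $|\kappa-R\eta|\le2$. Let
$$M_*=\begin{bmatrix}\eta I&-(\L-\sigma I)\\\L-\sigma I&\eta I\end{bmatrix}.$$
Its singular values are the numbers $((\lambda_j-\sigma)^2+\eta^2)^{1/2}$, each taken twice. They are at least $\eta$, and $\ln|\det M_*|=U(\sigma,\eta)$.

For any $B$ with entries in $[0,K^2]$ and $M=M_0+2B$, \eqref{eq:round} gives
$$\|M-RM_*\|\le3n+2+2NK^2\le5nK^2 .$$
So the singular values of $M/R$ are within $5n/K\le\eta/2$ of those of $M_*$, and
\begin{equation}\label{eq:logdet}
\big|\ln|\det M|-N\ln R-U(\sigma,\eta)\big|\le\frac{20n^2}{K\eta}\le2^{-\ell-1}.
\end{equation}
The entries of $M$ have modulus at most $K^4$, so $|\det M|\le K^{5N}$. Since $N\le2^\ell$ and $\ell\ge2$, Lemma~\ref{lem:det} applies with $T=5N\log_2K$.

For the random band matrix $B$, the matrix $M$ is admissible with cost $O(\log n)$. To compute $Bx$, the robots shift the bits of $x$ along the ring $w$ times, and regenerate each entry of $B$ from its seed when it is needed. By Lemma~\ref{lem:gcd}, the leader learns the length and the leading digits of $q$ in $O(nb\log n)$ steps. From these it computes $\ln q-N\ln R$ to within $2^{-\ell-1}$. Power series give logarithms to this precision in $O(b)$ space.

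Repeat this $\ell$ times with fresh coins and keep the largest value. By \eqref{eq:logdet} and $q\le|\det M|$, no value exceeds $U(\sigma,\eta)+2^{-\ell}$. By Lemma~\ref{lem:det}, each value is at least $U(\sigma,\eta)-2^{-\ell}$ with probability at least $1/2$.
\end{proof}

The following theorem solves Problem~\ref{pr:two}. Its proof uses the classical approximation of the sign function by the trapezoidal rule \cite{trefethen}.

\begin{theorem}\label{th:index}
Let Assumption~\ref{as:model} hold, and let the leader be given any $k\in\{1,\dots,n\}$. There is a randomized protocol that, with probability at least $1-\eps/n$, gives all robots the value of $\lambda_k$ to within $\eps$ and delivers an $\eps$-eigenvector for $\lambda_k$. It takes
$$O\big(n\log^2n\,\log^4(n/\eps)\big)$$
rounds and uses $O(\log(n/\eps))$ bits of working memory per robot.
\end{theorem}
\begin{proof}
Put $\zeta=2^{-b-8}$, $\mu=1/\lceil\log_2n\rceil$ and $\eta_t=e^{t\mu}$. Consider the odd function
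$$\psi(x)=\frac{2\mu}\pi\sum_{t=-m}^m\frac{x\eta_t}{x^2+\eta_t^2}.$$
For $x>0$, the corresponding sum over all $t\in\Z$ equals $\frac\mu\pi\sum_t\operatorname{sech}(t\mu-\ln x)$. The Fourier transform of $\operatorname{sech}$ at frequency $s$ is $\pi\operatorname{sech}(\pi s/2)$. By Poisson summation, the full sum differs from $1$ by at most
$$2\sum_{j\ge1}\operatorname{sech}(\pi^2j/\mu)\le8n^{-14}\le\frac1{16n}.$$
For $\zeta\le x\le n$, the terms with $|t|>m$ add up to at most $4e^{-m\mu}/(\pi\zeta)$. Choose the least $m$ that makes this at most $1/(16n)$. Then $m=O(b\log n)$, and $2^{-O(b)}\le\eta_t\le2^{O(b)}$ for $|t|\le m$. We obtain
$$|\psi|\le1+\frac1{8n}\ \text{ on }\R,\qquad\psi\ge1-\frac1{8n}\ \text{ on }[\zeta,n].$$

For $\sigma\in[0,n]$, let $\Psi(\sigma)=\sum_j\psi(\lambda_j-\sigma)$. Then
\begin{align*}
\lambda_k\le\sigma-\zeta&\ \Longrightarrow\ \Psi(\sigma)\le n-2k+1/8,\\
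\lambda_k\ge\sigma+\zeta&\ \Longrightarrow\ \Psi(\sigma)\ge n-2k+15/8 .
\end{align*}
Suppose that the leader knows $\Psi(\sigma)$ to within $1/2$. If its estimate is at most $n-2k+1$, then $\lambda_k<\sigma+\zeta$, and otherwise $\lambda_k>\sigma-\zeta$. Bisection of $[0,n]$ with this test keeps $\lambda_k$ within $\zeta$ of the current interval. After $O(b)$ tests it gives $\lambda_k$ to within $2\zeta\le\eps/(100\sqrt n)$.

It remains to estimate $\Psi$. The second derivative of $x\mapsto\ln(x^2+\eta^2)$ has modulus at most $2/\eta^2$. Hence, for $\delta>0$, the two quantities
$$\frac{U(\sigma-\delta,\eta)-U(\sigma,\eta)}{2\delta},\qquad\sum_j\frac{\lambda_j-\sigma}{(\lambda_j-\sigma)^2+\eta^2}$$
differ by at most $n\delta/(2\eta^2)$. Take $\delta=2^{-Cb}$ and round each $\eta_t$ to $Cb$ binary places, for a large constant $C$. Then take for $\ell$ a sufficiently large multiple of $Cb$. With these choices, $2(2m+1)$ calls of Lemma~\ref{lem:U} give $\Psi(\sigma)$ to within $1/2$. The leader computes the nodes $\eta_t$ one at a time and keeps only a running sum.

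In total there are $O(b^2\log n)$ calls, each of $O(nb^2\log n)$ steps. If $\ell/b$ is large enough, all of them succeed with probability at least $1-2^{-b-1}$. The leader announces the resulting value. The robots then run at most $O(b)$ trials of Theorem~\ref{th:main}, so that one is accepted with probability at least $1-2^{-b-1}$. Since $2^{-b}\le\eps/n$, the theorem follows.
\end{proof}

\subsection{Lower bounds}
A counting argument shows that Theorem~\ref{th:main} is tight. This is already so for the third eigenvalue, which is the one used for biconnectivity.

\begin{theorem}\label{th:lower}
Let $n\ge4$ and $\eps\le n^{-10}$. Consider a protocol under Assumption~\ref{as:model} that, on every weighted star with $\lambda_3=1/2$, delivers an $\eps$-eigenvector for $\lambda_3$ within $t$ rounds with probability at least $1/2$. Then $t=\Omega(n\log(n/\eps))$, and some robot needs $\Omega(\log(n/\eps))$ bits of working memory.
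\end{theorem}
\begin{proof}
Let robot $n$ be the center. Choose any $v_3,\dots,v_{n-1}\in[2,3]$, and put
$$v_1=-\sum_{j=3}^{n-1}v_j,\qquad v_2=-1,\qquad v_n=1 .$$
Give leaf $j$ the weight $a_{jn}=v_j/(2v_j-2)$. Then $a_{2n}=1/4$, $a_{1n}\in[1/3,1/2-1/(6n)]$, and the other weights lie in $[3/4,1]$. The equation $\L v=v/2$ holds in the rows of the leaves. It holds in the last row too, because $\ones^T\L=0$ and $\ones^Tv=0$. Cauchy interlacing with the diagonal submatrix on the leaves gives $\lambda_2\le a_{1n}$ and $\lambda_4\ge3/4$. Thus $\lambda_3=1/2$ is simple and $\gap(\lambda_3)\ge1/(6n)$.

Let $z$ be an $\eps$-eigenvector. By \eqref{eq:forward} and $\|v\|\le6n$, one of the vectors $\pm\|v\|z$ is within $78n^2\eps\le1/2$ of $v$. Consequently
$$|v_j+z_j/z_2|\le624n^2\eps,\qquad3\le j\le n-1 .$$
Restrict each free $v_j$ to a grid in $[2,3]$ with spacing $1250n^2\eps$. This grid has $P\ge\eps^{-1/5}$ points, and no vector $z$ is correct for two of the $P^{n-3}$ instances.

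By averaging, some fixed outcome of all the coins makes the protocol succeed on half of these instances. Robot $2$ has the same input in all of them and receives $c_0t$ bits, so it has at most $2^{c_0t}$ possible outputs. Hence
$$c_0t\ge\tfrac15(n-3)\log_2(1/\eps)-1 .$$
Also, the stored entries $z_2$ and $z_3$ determine the grid point $v_3$. So robots $2$ and $3$ together need at least $\log_2P$ bits. Finally, $\log(n/\eps)\le1.1\log(1/\eps)$.
\end{proof}

\begin{remark}
By Markov's inequality, the time bound also applies to the expected time of protocols that are always correct. It uses the requirement that every robot obtains the whole vector. If each robot needs only its own entry and the gap is large, iterative methods can be faster.
\end{remark}

\subsection{Decentralized gradient construction}
The biconnectivity algorithm of \cite{zss} multiplies the weights at one robot by a small positive factor. It then needs the third eigenvalue of the resulting Laplacian and its gradient with respect to the position $p_i$ of a robot. The scaled weights still lie in $(0,1]$, so Theorem~\ref{th:index} applies, with bounds that do not depend on the factor.

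\begin{coro}
Let each link weight $a_{ij}$ be a differentiable function of $p_i$ and $p_j$, and let $\lambda_k$ be simple. Let $z$ be an $\eps$-eigenvector for $\lambda_k$, and suppose that $\delta=\eps+2\eps/\gap(\lambda_k)\le1$. Then the control
$$u_i=\sum_j\frac{\partial a_{ij}}{\partial p_i}(z_i-z_j)^2$$
satisfies
$$\Big\|u_i-\frac{\partial\lambda_k}{\partial p_i}\Big\|\le6\delta\sum_j\Big\|\frac{\partial a_{ij}}{\partial p_i}\Big\| .$$
\end{coro}
\begin{proof}
The exact gradient is given by the same formula, with the unit eigenvector $v$ of \eqref{eq:forward} in place of $z$. The difference of $z_i-z_j$ and $v_i-v_j$ has modulus at most $\sqrt2\,\delta$, and their sum has modulus at most $\sqrt2(2+\delta)$. So their squares differ by at most $6\delta$.
\end{proof}

\section{Examples}\label{sec:examples}
Both examples are exact calculations. We report no simulations.

\begin{example}\label{ex:path}
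With unit gain, the estimator of \cite{zss} is $\dot z=-(\L\otimes I+P)z$. Here $P$ is block diagonal, and its $i$-th block is the orthogonal projector onto the $i$-th column $l_i$ of $\L-\lambda I$. Take a path with $n\ge3$ nodes and unit weights, and let $\lambda=\lambda_3\le4\pi^2/n^2$.

Let $v$ and $v'$ be unit eigenvectors for $\lambda_3$ and $\lambda_2$. The kernel of $\L\otimes I+P$ is spanned by $\ones\otimes v$, and $\ones\otimes v'$ is orthogonal to it. Since $\|l_i\|\ge1$, the Rayleigh quotient of $\ones\otimes v'$ is
$$\frac1n\sum_i\frac{(l_i^Tv')^2}{\|l_i\|^2}\le\frac{(\lambda_3-\lambda_2)^2}n\le\frac{16\pi^4}{n^5}.$$
The largest eigenvalue of $\L\otimes I+P$ is at least $1$. So for large $n$, whatever the gain, a stable forward Euler implementation needs $\Omega(n^5\log(1/\eps))$ iterations to reduce the worst initial error by the factor $\eps$. Each iteration sends $n$ real numbers over each link. Theorem~\ref{th:main} needs $O(n\log(n/\eps))$ expected rounds, each with $O(1)$ bits per link.
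\end{example}

\begin{example}
To illustrate the proof of Lemma~\ref{lem:gcd}, take
$$W=\begin{bmatrix}1&-2\\0&5\end{bmatrix},\qquad o=1,$$
so that $\phi(r)=r_1+2r_2/5$. Start from $f=(1,0)$ and $g=(0,1)$, which represent $1$ and $2/5$. The first repetition gives $g=(1,-2)$. The second exchanges the two vectors and ends with $f=g=(1,-2)$. The third gives $g=0$. Now $\phi(f)=1/5$. Recursion \eqref{eq:digits} visits the states
$$(1,0),\quad(0,1),\quad(1,-2),\quad(0,0).$$
Their first coordinates have the parities $1,0,1,0$, which are the binary digits of $q=5$.
\end{example}

\section{Conclusions}\label{sec:conclusions}
In a fixed synchronous network with constant-size messages, an approximate eigenvalue is enough to deliver an $\eps$-eigenvector of the Laplacian in $O(n\log(n/\eps))$ expected rounds, with $O(\log(n/\eps))$ bits of working memory per robot. No simplicity or gap assumption is needed, and for $\eps\le n^{-10}$ both bounds are worst-case optimal up to constants. Any eigenvalue can also be found from its index, with high probability and within the same memory. We do not know whether the extra logarithmic factors in Theorem~\ref{th:index} are necessary, or whether the randomness can be removed. The protocols rely on exact integer arithmetic, and their extension to noisy links or to graphs that change during the estimation remains open.

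\end{document}
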